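# The Optimal Trade-off between Overfitting and Underfitting Exponents in High-Dimensional Normal Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujikoshi, Sakurai and Yanagihara (2012) gave conditions for AIC, C$_p$ and their modifications to be consistent in normal multivariate regression with a fixed number of explanatory variables, when $p/n\to c\in(0,1)$ and the noncentrality is of order $n$. We determine how far these conditions can be weakened without making overfitting more likely on the exponential scale. We assume that the design and the noncentrality matrix of the full model converge after scaling. Among all rules that select too many variables with probability at most $e^{-n\gamma+o(n)}$, we find the best exponent for selecting too few, in the worst case over parameters with a given noncentrality matrix. One explicit criterion attains it for all such matrices simultaneously, and a sharp consistency threshold follows in closed form. The criterion uses the alignment between the effects of retained and omitted variables. For nested models, AIC, C$_p$ and their modifications are strictly suboptimal whenever this alignment is present, provided their overfitting exponent and the corresponding optimal underfitting exponent are positive.

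*AMS subject classification:* primary 62H12; secondary 62H15, 60F10

*Key Words and Phrases:* AIC, C$_p$, Error exponent, High-dimensional criteria, Large deviations, Lower bound, Variable selection.

## 1. Introduction

Let $Y:n\times p$ be a matrix of responses and $X:n\times k$ a nonrandom design matrix of rank $k$, with

$$Y\sim \mathrm N_{n\times p}(X\Theta,\ \Sigma\otimes I_n).\tag{1.1}$$

Both $\Theta$ and $\Sigma\succ0$ are unknown, and $k+1<p<n-k-1$. For a subset $j$ of $\omega=\{1,\dots,k\}$ with $k_j$ elements, the model $M_j$ states that the rows of $\Theta$ outside $j$ vanish. Let $P_j$ be the projection onto the span of the columns of $X$ indexed by $j$, and put $n\hat\Sigma_j=Y'(I_n-P_j)Y$. The true model $j_0$ is the set of nonzero rows of $\Theta$, and $k_0=k_{j_0}$. A selection rule $\hat j$ chooses a member of a fixed family $\mathcal F$ of subsets.

Fujikoshi, Sakurai and Yanagihara (2012), hereafter FSY, studied AIC, CAIC, MAIC, HAIC, C$_p$ and MC$_p$ under

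$$k\text{ fixed},\qquad p/n\to c\in(0,1).\tag{1.2}$$

Their consistency conditions A4–A7 are lower bounds on the limiting noncentrality matrix $\Delta_j^*$ of each underspecified model. For AIC, for example, the bound is

$$\log|I+\Delta_j^*|>(k_0-k_j)\{2c+\log(1-c)\}.$$

Yanagihara, Wakaki and Fujikoshi (2015) obtained related results for AIC. Bai, Fujikoshi and Hu (2018) allowed growing $k$ and nonnormal errors. They, Oda and Yanagihara (2020) and Bai, Choi, Fujikoshi and Hu (2023) also proved consistency of knock-one-out (KOO) rules, which compare $\hat\Sigma_{\omega\setminus\{a\}}$ with $\hat\Sigma_\omega$ for each variable $a$.

Conditions such as A4–A7 can be relaxed by lowering the penalty, but overfitting then becomes more frequent. We therefore ask for the best possible result at a given probability of overfitting. When the noncentrality is of order $n$, the natural scale for this question is exponential. To our knowledge it has not been answered under (1.2).

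Under normality, (1.2) and the convergence assumptions of Section 2, we obtain the following results.

1. We prove a lower bound on the worst-case underfitting probability of every rule, invariant or not, and construct a criterion that attains its exponent (Section 3).
2. We find the weakest condition that can replace A4–A7 at a given overfitting exponent, apart from the boundary case (Section 4). The factor $k_0-k_j$ disappears, and the condition involves a part of the noncentrality matrix of the full model that $\Delta_j^*$ does not record.
3. We show that testing $M_j$ from its residuals alone strictly lowers the optimal exponent when that part is nonzero and the exponent is positive (Section 5). This applies to KOO rules with nonrandom thresholds, and to the six criteria of FSY on nested models.

The third result contrasts with the case of fixed $p$, where the likelihood ratio test of a linear hypothesis is Bahadur optimal (Hsieh, 1979).

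Several ideas come from earlier work. The formulation by two exponents is due to Hoeffding (1965). Choosing the smallest model that passes an exponential-level test goes back to Merhav, Gutman and Ziv (1989); see also Boucheron and Gassiat (2006). Those papers treat models of fixed dimension. Our lower bound uses a triangular group and a prior that spreads the noncentrality over the responses, as Giri, Kiefer and Stein (1963) and Salaevskii (1968) did for Hotelling's test. Exact tests along data-dependent directions were developed by Läuter, Glimm and Kropf (1998).

Section 6 evaluates the thresholds for the simulation design of FSY. All proofs are in the Appendix.

## 2. A High-Dimensional Deviation Criterion

Put $c_n=p/n$, $G_n=X'X/n$, $H=X(X'X)^{-1/2}$, and

$$\hat U=H'Y(Y'Y)^{-1}Y'H,\qquad \Delta_n=G_n^{1/2}\Theta\Sigma^{-1}\Theta'G_n^{1/2},\qquad \Pi_{j,n}=H'P_jH .$$

These are $k\times k$ matrices, and $\hat U$ lies almost surely in $\mathcal U=\{U:0\prec U\prec I_k\}$. The model $M_j$ holds exactly when the range of $\Delta_n$ lies in that of the projection $\Pi_{j,n}$. Our assumptions are as follows.

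**C1** (The candidate models): $\omega\in\mathcal F$ and $j_0\in\mathcal F$, and $j_0$ does not depend on $n$.

**C2** (The asymptotic framework): (1.2) holds and $G_n\to G\succ0$.

**C3** (The noncentrality matrix): $\Delta_n\to\Delta$.

Under C2, $\Pi_{j,n}$ tends to a projection $\Pi_j$. When a model $j$ is under discussion, we partition $k\times k$ matrices in an orthonormal basis whose first $k_j$ vectors span the range of $\Pi_j$ (of $\Pi_{j,n}$, for finite $n$). Then $\Delta_{22}$ is the matrix $\Delta_j^*$ of FSY, up to rotation. Thus C3 strengthens their assumption A3 by requiring the other blocks to converge too. The block $\Delta_{12}$ measures the alignment, in the metric $\Sigma^{-1}$, between the effects that $M_j$ retains and those that it omits.

For $0<u<1$ define

$$g(u)=\frac12\left\{c\log\frac cu+(1-c)\log\frac{1-c}{1-u}\right\},\qquad g_+(u)=g(\max(u,c)),\qquad g_-=g-g_+ .$$

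For a symmetric matrix, each of these symbols denotes the sum over its characteristic roots. Let

$$D_j(U)=g(U)-g_+(U_{11}).\tag{2.1}$$

Write $g_n$ and $D_{j,n}$ for the versions with $c_n$ and $\Pi_{j,n}$ in place of $c$ and $\Pi_j$. We propose the deviation criterion

$$\mathrm{DC}(j)=D_{j,n}(\hat U).\tag{2.2}$$

Given $\gamma>0$, call $j$ *accepted* if $\mathrm{DC}(j)\le\gamma$. The rule $\hat j_\gamma$ selects an accepted member of $\mathcal F$ of smallest size, breaking ties by the smallest DC. It selects $\omega$ if no model is accepted.

If the roots $u_1,\dots,u_{k_j}$ of $\hat U_{11}$ are at least $c_n$, then, apart from a term free of $j$,

$$2n\,\mathrm{DC}(j)=(n-p)\log|\hat\Sigma_j|+p\sum_{i=1}^{k_j}\log u_i-k_j\{p\log c_n+(n-p)\log(1-c_n)\}.$$

The middle term has no counterpart in AIC. It resembles the logarithm of the fitted sum of squares in the univariate criterion of Rissanen (2000).

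**Theorem 2.1.** *For every $j$, every parameter in $M_j$ and every $\gamma>0$,*

$$P(\mathrm{DC}(j)\ge\gamma)\le P_0(g_n(\hat U)\ge\gamma),$$

*where $P_0$ refers to $\Theta=0$. The right side is free of unknown parameters. Under* (1.2) *and for fixed $\gamma$, it is at most $e^{-n\gamma+o(n)}$.*

## 3. Optimal Error Exponents

For an $m\times m$ matrix $C$ with positive roots, let $s(C)=\operatorname{tr}C-\log|C|-m$. Define

$$\Phi_\Delta(K,U)=\frac{1-c}{2}\,s\!\left(\frac{(K+\Delta)(I-U)}{1-c}\right)-\frac12 s(K),\qquad J_\Delta(U)=\sup_{K\succ0}\Phi_\Delta(K,U),\tag{3.1}$$

$$\rho_j(\gamma,\Delta)=\min\{J_\Delta(U):U\in\mathcal U,\ D_j(U)\le\gamma\}.\tag{3.2}$$

The minimum is attained by Lemma A.2. Both optimizations involve only $k\times k$ matrices.

We first treat one model. A sequence of possibly randomized tests $\varphi_n$ of $M_j$ has *level exponent* $\gamma$ if

$$\sup_{M_j}\mathrm E\varphi_n\le e^{-n\gamma+o(n)}.$$

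Let $\beta_n(\varphi_n)$ be the supremum of $\mathrm E(1-\varphi_n)$ over all $(\Theta,\Sigma)$ having the given matrix $\Delta_n$. The supremum prevents a test from benefiting from a lucky guess of $\Theta\Sigma^{-1}$. For a test invariant under nonsingular transformations of the responses, it is the ordinary error probability.

**Theorem 3.1.** *Assume* C2 *and* C3*, and let $j\ne\omega$ and $\gamma>0$.*

(1) *Every sequence of tests of $M_j$ with level exponent $\gamma$ satisfies*

$$\liminf n^{-1}\log\beta_n(\varphi_n)\ge-\rho_j(\gamma,\Delta).$$

(2) *The test that rejects when $\mathrm{DC}(j)>\gamma$ has level exponent $\gamma$, and for this test $n^{-1}\log\beta_n\to-\rho_j(\gamma,\Delta)$.*

For a selection rule, put

$$\alpha_n(\hat j)=\max_{j\in\mathcal F}\ \sup_{M_j}P(k_{\hat j}>k_j),\qquad \beta_n(\hat j)=\sup P(k_{\hat j}<k_0),$$

where the last supremum is again over parameters with the given $\Delta_n$. Let $\mathcal R_\gamma$ be the class of all rules with $\alpha_n\le e^{-n\gamma+o(n)}$, and let $\mathcal F_<=\{j\in\mathcal F:k_j<k_0\}$.

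**Theorem 3.2.** *Assume* C1–C3*, $\gamma>0$ and $\mathcal F_<\neq\emptyset$. Put $\rho(\gamma,\Delta)=\min_{j\in\mathcal F_<}\rho_j(\gamma,\Delta)$.*

(1) *Every $\hat j\in\mathcal R_\gamma$ satisfies $\liminf n^{-1}\log\beta_n(\hat j)\ge-\rho(\gamma,\Delta)$.*

(2) *The rule $\hat j_\gamma$ belongs to $\mathcal R_\gamma$, and $n^{-1}\log\beta_n(\hat j_\gamma)\to-\rho(\gamma,\Delta)$.*

The rule $\hat j_\gamma$ does not involve $\Delta$ or $j_0$, so it is optimal for all of them at once.

Theorem 3.2 concerns errors in the size of the model. For nested families these are the only errors. For other families we do not optimize the probability of choosing a wrong model of the right size.

When all subsets are candidates, errors may instead be counted variable by variable. Apply Theorem 3.1 with $j=\omega\setminus\{a\}$. It shows that the rule $\{a:\mathrm{DC}(\omega\setminus\{a\})>\gamma\}$ has the best exponent for omitting each true variable, among rules whose false inclusions have level exponent $\gamma$.

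## 4. Consistency of DC

For $j\neq\omega$ put $\tilde\Delta_j=\Delta_{22}-\Delta_{21}(cI+\Delta_{11})^{-1}\Delta_{12}$ and

$$d_j=\frac{1-c}{2}\log|I+\Delta_j^*|-\frac c2\log\frac{|I+\tilde\Delta_j/c|}{|I+\tilde\Delta_j|}.\tag{4.1}$$

**Theorem 4.1.** *Assume* C1–C3 *and $\gamma>0$. Then $\rho_j(\gamma,\Delta)>0$ if and only if $d_j>\gamma$. Moreover:*

(1) *Suppose that $d_j>\gamma$ for all $j\in\mathcal F_<$, and that $\Delta_j^*\ne0$ for all $j\in\mathcal F\setminus\{j_0\}$ with $k_j=k_0$. Then $P(\hat j_\gamma\ne j_0)\to0$ exponentially fast.*

(2) *Suppose that $d_j<\gamma$ for some $j\in\mathcal F_<$. Then for every $\hat j\in\mathcal R_\gamma$ there is a parameter sequence satisfying* C1 *and* C3*, with the same $j_0$ and $\Delta$, along which $P(k_{\hat j}<k_0)\to1$.*

Since $0\preceq\tilde\Delta_j\preceq\Delta_j^*$ and $(1+x/c)/(1+x)$ is strictly increasing,

$$d_j\ge\tfrac12\left\{\log|I+\Delta_j^*|-c\log|I+\Delta_j^*/c|\right\},\tag{4.2}$$

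with equality if and only if $\Delta_{12}=0$. The right side vanishes at $\Delta_j^*=0$ and is strictly increasing in each root of $\Delta_j^*$.

The gain from alignment can be large. Let $\Delta$ have rank one, and put $\delta=\operatorname{tr}\Delta_{22}$ and $\delta_1=\operatorname{tr}\Delta_{11}$. The nonzero root of $\tilde\Delta_j$ is then $c\delta/(c+\delta_1)$. For $\delta_1=0$, the critical value of $\delta$ is asymptotic to $\{4c\gamma/(1-c)\}^{1/2}$ as $\gamma\to0$. As $\delta_1\to\infty$, the critical value tends to $e^{2\gamma/(1-c)}-1$, which is of order $\gamma$.

The same effect appears below the exponential scale. Throughout, $\|\cdot\|$ is the Frobenius norm.

**Theorem 4.2.** *Assume* C1–C3*. Suppose that $n\gamma_n\to\infty$, and that $\|(I-\Pi_{j,n})\Delta_n\|^2/\gamma_n\to\infty$ for every $j\in\mathcal F\setminus\{j_0\}$ with $k_j\le k_0$. Then $P(\hat j_{\gamma_n}=j_0)\to1$.*

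If $\Theta$ has rank one, the squared norm equals $\operatorname{tr}\Delta_n\cdot\operatorname{tr}\Omega_j/n$. Here $\operatorname{tr}\Omega_j=n\operatorname{tr}\{(I-\Pi_{j,n})\Delta_n\}$ is the unscaled noncentrality of $M_j$. Hence, when $\Delta\ne0$, these noncentralities may diverge arbitrarily slowly, provided $n\gamma_n$ diverges more slowly still. By comparison, Hotelling's statistic, on which KOO rules are based, needs a noncentrality of order $\sqrt n$ for nontrivial power (Bai and Saranadasa, 1996).

## 5. Comparison with AIC, C$_p$ and Their Modifications

The criteria of FSY compare $M_j$ with larger models through the residuals $(I-P_j)Y$. These carry no information about $\Delta_{12}$.

**Theorem 5.1.** *Assume* C2 *and* C3*, and let $j\ne\omega$ and $\gamma>0$. Put $\Delta^\circ=\operatorname{diag}(0,\Delta_{22})$. Every sequence of tests of $M_j$ that has level exponent $\gamma$ and depends only on $(I-P_j)Y$ satisfies*

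$$\liminf n^{-1}\log\beta_n\ge-\rho_j(\gamma,\Delta^\circ).$$

*If $\Delta_{12}\ne0$ and $d_j>\gamma$, then $\rho_j(\gamma,\Delta^\circ)<\rho_j(\gamma,\Delta)$.*

With $j=\omega\setminus\{a\}$, this covers KOO rules with any nonrandom threshold.

Next consider the nested family $\mathcal F=\{j_1,\dots,j_k\}$, where $j_a=\{1,\dots,a\}$. Attach to each criterion of FSY the constant

$$\delta_*=\begin{cases}(1-c)e^{2c}-1 & \text{for AIC},\\[2pt] (1-c)\exp\left\{\dfrac{c}{1-c}+\dfrac{c}{(1-c)^2}\right\}-1& \text{for CAIC, MAIC, HAIC},\\[2pt] c(1-2c)&\text{for C}_p,\\ c&\text{for MC}_p .\end{cases}$$

The inequality $\delta_*>0$ is exactly the restriction on $c$ in Theorems 4.1 and 5.1 of FSY. When it holds, put

$$\gamma_*=\tfrac12\{\log(1+\delta_*)-c\log(1+\delta_*/c)\}.$$

**Theorem 5.2.** *Assume* C1–C3 *for the nested family, with $k_0\ge2$. Let $\hat j_*$ minimize one of the six criteria, and suppose that its constant $\delta_*$ is positive. Partition $\Delta$ according to $j=j_{k_0-1}$.*

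(1) $n^{-1}\log\alpha_n(\hat j_*)\to-\gamma_*$.

(2) *The rule $\hat j_{\gamma_*}$ is consistent under the single condition $d_j>\gamma_*$. This condition is implied by whichever of* A4–A7 *belongs to the criterion.*

(3) *We have*

$$\liminf n^{-1}\log\{\beta_n(\hat j_*)/\beta_n(\hat j_{\gamma_*})\}\ge0,$$

*and the inequality is strict if $d_j>\gamma_*$ and $\Delta_{12}\ne0$.*

## 6. Numerical Example

The simulation of FSY uses nested polynomial models in $z\sim U(-1,1)$, with true mean $(1+z+z^2)\theta_0'$. Thus $k_0=3$ and $\Theta$ has rank one. Let $\lambda=\lim\theta_0'\Sigma^{-1}\theta_0$, which is about $52.6$ for their parameter values. For $j=j_2$ we have $\delta=4\lambda/45$ and $\delta_1=19\lambda/9$.

Table 1 shows how large $\lambda$ must be when $c=0.4$. The entries are computed from A4–A7 and (4.1), without simulation.

**Table 1: Thresholds for $\lambda$ at equal overfitting exponents**

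| Criterion | $\gamma_*$ | Threshold from A4–A7 | Threshold of $\hat j_{\gamma_*}$ |
|---|---|---|---|
| AIC | 0.0228 | 3.77 | 1.06 |
| CAIC, MAIC, HAIC | 0.234 | 28.7 | 13.7 |
| C$_p$ | 0.00202 | 0.900 | 0.163 |
| MC$_p$ | 0.0296 | 4.50 | 1.35 |

The required value of $\lambda$ falls by a factor between 2.1 and 5.5. By Theorem 4.1 (2), no rule in $\mathcal R_{\gamma_*}$ can be guaranteed consistent below the last column.

## Appendix

## A. Preliminary Lemmas

For a $k\times p$ matrix $\mathbf M=(\mu_1,\dots,\mu_p)$, let $\mathrm E_{\mathbf M}$ denote expectation when $\mathrm EY=H\mathbf M$ and $\Sigma=I_p$. In this case $\Delta_n=\mathbf M\mathbf M'/n$. The statistic $\hat U$ is unchanged by $Y\mapsto Y\Sigma^{-1/2}$, so we may take $\Sigma=I_p$ when studying its law.

**Lemma A.1.** *For $U\in\mathcal U$, let $A$ be the Schur complement of $U_{11}$ in $U$, and $B$ that of $I-U_{11}$ in $I-U$. Put $\Xi=U_{21}\{U_{11}(I-U_{11})\}^{-1/2}$. Then $A+B+\Xi\Xi'=I$, and*

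$$D_j(U)=-\frac c2\log\Big|\frac Ac\Big|-\frac{1-c}2\log\Big|\frac B{1-c}\Big|+g_-(U_{11}),\tag{A.1}$$

$$D_j(U)\ge\frac c8\,\|(I-\Pi_j)(U-cI)\|^2.\tag{A.2}$$

*Proof.* The first identity follows from $U_{11}^{-1}+(I-U_{11})^{-1}=\{U_{11}(I-U_{11})\}^{-1}$. Formula (A.1) follows from $|U|=|U_{11}||A|$ and $|I-U|=|I-U_{11}||B|$. Together they give

$$2D_j(U)\ge c\,s(A/c)+(1-c)\,s(B/(1-c))+\|\Xi\|^2\ge\tfrac c2\|A-cI\|^2+\|\Xi\|^2 .$$

The last step holds because $x\mapsto c\,s(x/c)$ has its minimum $0$ at $c$ and has second derivative at least $c$ on $(0,1)$.

Now $\|U_{21}\|^2\le\|\Xi\|^2/4$. Also $0\preceq U_{22}-A\preceq\Xi\Xi'\preceq I$, so $\|U_{22}-A\|^2\le\|\Xi\|^2$. Hence

$$\|U_{21}\|^2+\|U_{22}-cI\|^2\le2\|A-cI\|^2+\tfrac94\|\Xi\|^2\le(8/c)D_j(U).\qquad\square$$

Extend (3.1) to the closure $\bar{\mathcal U}$ by setting $\Phi_\Delta=\infty$ when $|I-U|=0$. Put

$$U_\Delta=I-(1-c)(I+\Delta)^{-1}=cI+(1-c)\Delta(I+\Delta)^{-1}.$$

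**Lemma A.2.** *Let $\Delta\succeq0$.*

(1) *For $U\in\mathcal U$, the supremum in* (3.1) *is attained at the unique $K\succ0$ satisfying*

$$U=K^{-1}-(1-c)(K+\Delta)^{-1}.\tag{A.3}$$

(2) *$J_\Delta$ is convex, lower semicontinuous and nonnegative. It vanishes exactly at $U_\Delta$, and its finite sublevel sets are compact subsets of $\mathcal U$.*

(3) *For every $U\in\mathcal U$ and every $j$ there is a $\Lambda\succeq0$ with $\Pi_j\Lambda=\Lambda$ and $J_\Lambda(U)=D_j(U)$. In particular, taking $j=\emptyset$ gives $J_0=g$.*

*Proof.* (1) We have

$$2\Phi_\Delta(K,U)=\operatorname{tr}\Delta(I-U)-(1-c)\log\Big|\frac{I-U}{1-c}\Big|+ck-F(K),\tag{A.4}$$

where $F(K)=\operatorname{tr}KU-\log|K|+(1-c)\log|K+\Delta|$. Since $F(K)\ge\operatorname{tr}KU-c\log|K|$, the function $F$ attains its minimum on $K\succ0$. Its second derivative in a symmetric direction $C\ne0$ is

$$\operatorname{tr}(K^{-1}C)^2-(1-c)\operatorname{tr}\{(K+\Delta)^{-1}C\}^2\ge c\operatorname{tr}(K^{-1}C)^2>0 .$$

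So $F$ is strictly convex, and (A.3) is its stationarity equation.

(2) $J_\Delta$ is a supremum of convex lower semicontinuous functions. The choice $K=I$ shows that $J_\Delta(U)>0$ for $U\ne U_\Delta$. At $U_\Delta$ this choice solves (A.3) and gives the value $0$.

It remains to show that $J_\Delta=\infty$ on the boundary of $\mathcal U$. This holds by definition if $|I-U|=0$. If $Ux=0$ with $x\neq0$, then $F(I+txx')=-c\log t+O(1)\to-\infty$ as $t\to\infty$.

(3) Diagonalize $U_{11}$. Repartition $U$ so that its leading $m\times m$ block $U_a$ consists of the roots of $U_{11}$ exceeding $c$. Let $U_b$ be the Schur complement of $U_a$, and put

$$\Lambda=\operatorname{diag}\{(U_a-cI)(I-U_a)^{-1},\,0\}.$$

We can write $U=C'\operatorname{diag}(U_a,U_b)C$, where $C$ is block upper triangular with identity diagonal blocks. Then $C\Lambda C'=\Lambda$ and $|C|=1$. The substitution $K\mapsto CKC'$ therefore allows us to replace $U$ by $\operatorname{diag}(U_a,U_b)$ when minimizing $F$ with $\Delta=\Lambda$.

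For that matrix, $K=\operatorname{diag}(I,cU_b^{-1})$ solves (A.3). Hence

$$\min F=\operatorname{tr}U_a+c(k-m)+c\log|U_b/c|-(1-c)\log|(I-U_a)/(1-c)| .$$

Insert this and $\operatorname{tr}\Lambda(I-U)=\operatorname{tr}U_a-cm$ into (A.4). The result is $J_\Lambda(U)=g(U)-g(U_a)=D_j(U)$. $\square$

The density in the next lemma is classical (Muirhead, 1982, Chapter 10). We derive the form that we need.

**Lemma A.3.** *Assume* (1.2) *and* C3 *in parts* (1) *and* (3).

(1) $\hat U=c_nI+(1-c_n)\Delta_n(I+\Delta_n)^{-1}+O_p(n^{-1/2})$.

(2) *Under $M_j$, the density of $\hat U$ is a function of $U_{11}$ times*

$$f_0(U)=\frac{\Gamma_k(n/2)}{\Gamma_k(p/2)\Gamma_k((n-p)/2)}|U|^{(p-k-1)/2}|I-U|^{(n-p-k-1)/2}.$$

(3) *For closed $\mathcal C\subset\bar{\mathcal U}$, $\ \limsup n^{-1}\log P(\hat U\in\mathcal C)\le-\inf_{\mathcal C}J_\Delta$.*

*Proof.* (1) Put $Z=H'Y$. Since $Y'Y=n\hat\Sigma_\omega+Z'Z$,

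$$(I-\hat U)^{-1}=I+Z(n\hat\Sigma_\omega)^{-1}Z'=I+(ZZ')^{1/2}W^{-1}(ZZ')^{1/2},\tag{A.5}$$

where $W\sim\mathrm W_k(n-p,I)$ is independent of $ZZ'$ (FSY, Lemma A.3). The claim follows from $W/n=(1-c_n)I+O_p(n^{-1/2})$ and $ZZ'/n=c_nI+\Delta_n+O_p(n^{-1/2})$.

(2) Under $\mathbf M=0$, the matrices $T=Y'Y\sim \mathrm W_p(n,I)$ and $L=H'YT^{-1/2}$ are independent. The matrix $\hat U=LL'$ has density $f_0$, and given $\hat U=U$, the matrix $L$ is uniform on $\{LL'=U\}$. Under a general $\mathbf M$, the density of $\hat U$ is therefore

$$f_0(U)e^{-n\operatorname{tr}\Delta_n/2}h(U),\qquad h(U)=\mathrm E\exp(\operatorname{tr}\mathbf M'LT^{1/2}),$$

where the expectation is over such independent $L$ and $T$. Under $M_j$ only the first block $L_1$ of $L$ enters, and it is uniform on $\{L_1L_1'=U_{11}\}$.

(3) The function $h$ is defined for all $U\succ0$. Fix $K\succ0$, put $K_n=K+\Delta_n$, and let $w$ be the density of $\mathrm W_k(p,(nK_n)^{-1})$. If $U$ has density $w$, the columns of $L$ are independent $\mathrm N(0,(nK_n)^{-1})$. Thus

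$$\int hw=\mathrm E\exp\{\tfrac12\operatorname{tr}T\mathbf M'(nK_n)^{-1}\mathbf M\}=|I-K_n^{-1}\Delta_n|^{-n/2}=(|K_n|/|K|)^{n/2}.$$

Bounding $f_0/w$ by its supremum on a Borel set $\mathcal B\subset\bar{\mathcal U}$ gives

$$P(\hat U\in\mathcal B)\le\sup_{U\in\mathcal B}\ a_n\frac{|K_n|^{(n-p)/2}}{|K|^{n/2}}|I-U|^{(n-p-k-1)/2}e^{n\operatorname{tr}(K_nU-\Delta_n)/2},$$

where $a_n=\Gamma_k(n/2)/\{\Gamma_k((n-p)/2)(n/2)^{kp/2}\}$. By Stirling's formula,

$$(2/n)\log a_n\to-k\{c+(1-c)\log(1-c)\}.$$

So the $n$th root of the expression under the supremum converges, uniformly on $\bar{\mathcal U}$, to the continuous function $e^{-\Phi_\Delta(K,U)}$.

Let $b<\inf_{\mathcal C}J_\Delta$. Each point of $\mathcal C$ has a neighbourhood on which $\Phi_\Delta(K,\cdot)>b$ for some $K$. Finitely many such neighbourhoods cover $\mathcal C$, which proves (3). $\square$

For the lower bound we examine the responses one at a time. Let $Y_i$ be the $i$th column of $Y$, and let $R_i$ project onto the orthogonal complement of $Y_1,\dots,Y_{i-1}$. Put

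$$v_i=R_iY_i,\qquad z_i=H'v_i,\qquad Q_i=H'R_iH .$$

Almost surely $Q_i\succ0$ and $v_i=R_iHQ_i^{-1}z_i+w_i$, where $w_i$ is orthogonal to the columns of $H$ and to $v_1,\dots,v_{i-1}$. Consequently

$$Q_1=I,\qquad Q_{i+1}=Q_i-\frac{z_iz_i'}{z_i'Q_i^{-1}z_i+\|w_i\|^2}.\tag{A.6}$$

Under $\mathrm E_{\mathbf M}$ and given $v_1,\dots,v_{i-1}$, we have $z_i\sim\mathrm N(Q_i\mu_i,Q_i)$. The vector $w_i$ is conditionally independent of $z_i$ and standard normal on a space of dimension $n-k-i+1$.

Fix $U\in\mathcal U$. For $0\le t\le c$ put

$$Q(t)=I-tU/c,\qquad V(t)=(1-t)U/c,\qquad t_i=ci/p .$$

Consider laws $\nu_n$ of $(v_1,\dots,v_p)$ obtained by replacing the conditional law of $z_i$ by $\mathrm N(0,V_i)$, where $V_i\succ0$ may depend on $v_1,\dots,v_{i-1}$. We say that $\nu_n$ *leads to* $U$ if

$$\max_{i\le p}\{\|Q_i-Q(t_i)\|+\|V_i-V(t_i)\|\}\to0\quad\text{in }\nu_n\text{-probability}.\tag{A.7}$$

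**Lemma A.4.** *Assume* (1.2).

(1) *For every $U\in\mathcal U$, the choice $V_i=V(t_i)$ leads to $U$.*

(2) *Let $\Delta_n\to\Delta$. There are priors on $\mathbf M$ whose mixture laws lead to $U_\Delta$, under which $\mathbf M$ has the same range as $\Delta_n$ almost surely and $\mathbf M\mathbf M'/n\to\Delta$ in probability.*

*Proof.* (1) Here the $z_i$ are independent. Normal and chi-square tail bounds give $\max\|z_i\|^2=O_p(\log n)$, and $\|w_i\|^2/\{n(1-t_i)\}\to1$ uniformly in $i$, in probability. By Kolmogorov's inequality,

$$\max_i\Big\|\sum_{l<i}\frac{z_lz_l'}{n(1-t_l)}-\frac{t_i}{c}U\Big\|\xrightarrow{p}0 .$$

Dropping $z_i'Q_i^{-1}z_i$ from (A.6) shows that $Q_i\succeq I-U-o_p(1)I$ uniformly in $i$. Hence $\max z_i'Q_i^{-1}z_i=O_p(\log n)$. This term is therefore negligible in (A.6), and (A.7) follows.

(2) Let $U=U_\Delta$ and

$$\tau(t)=Q(t)^{-1}(U/c-I)Q(t)^{-1}=\frac{d}{dt}\{(1-t)Q(t)^{-1}\}.$$

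Define $\tau_n$ in the same way from $\Delta_n$. It is positive semidefinite, has the range of $\Delta_n$, and tends uniformly to $\tau$. Take independent $\mu_i\sim\mathrm N(0,\tau_n(t_i))$. Then

$$n^{-1}\sum_{t_i\le t}\mu_i\mu_i'\xrightarrow{p}(1-t)Q(t)^{-1}-I,$$

and the limit is $\Delta$ at $t=c$.

Apply (A.5) to the first $i-1$ columns of $Y$, where $t_i\to t\in(0,c]$. This gives $Q_i\xrightarrow{p}Q(t)$. The convergence is uniform because $Q_i$ decreases from $I$ and $Q(t)$ is continuous.

Under the mixture, $\mu_i$ is independent of the past, so $V_i=Q_i+Q_i\tau_n(t_i)Q_i$. This converges uniformly to $Q(t)+U/c-I=V(t)$. $\square$

The next lemma is the main step. A single law leading to $U$ can be compared with every $\Delta$, at exponential cost $J_\Delta(U)$.

**Lemma A.5.** *Assume* (1.2)*. Let $\nu_n$ lead to $U$, and let $\psi_n(v_1,\dots,v_p)\in[0,1]$ satisfy $\liminf\mathrm E_{\nu_n}\psi_n>0$. For any positive semidefinite $\Delta_n\to\Delta$ there are $\mathbf M_n$ with $\mathbf M_n\mathbf M_n'=n\Delta_n$ and*

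$$\liminf n^{-1}\log\mathrm E_{\mathbf M_n}\psi_n\ge-J_\Delta(U).$$

*The same holds along subsequences.*

*Proof. Step 1: the prior.* Let $K$ solve (A.3), and put $S(t)=K^{-1}-tU/c$. This is affine in $t$ and positive definite at both endpoints, since $S(c)=(1-c)(K+\Delta)^{-1}$. It is therefore positive definite on $[0,c]$. By (A.3),

$$U/c-K^{-1}=\frac{1-c}{c}\{K^{-1}-(K+\Delta)^{-1}\}\succeq0 .$$

Hence

$$\tau(t):=\frac d{dt}\{(1-t)S(t)^{-1}\}=S(t)^{-1}(U/c-K^{-1})S(t)^{-1}\succeq0,$$

and

$$\int_0^c\tau\,dt=\Delta,\qquad S+S\tau S=V,\qquad Q-S=I-K^{-1}.\tag{A.8}$$

Let $\tilde P$ be the joint law of $(\mathbf M,v_1,\dots,v_p)$ when the $\mu_i\sim\mathrm N(0,\tau(t_i))$ are independent and the data follow $\mathrm E_{\mathbf M}$.

*Step 2: the change of measure.* Consider an auxiliary pair

$$\mu\sim\mathrm N(0,\tau(t)),\qquad z\mid\mu\sim\mathrm N(S(t)\mu,S(t)).\tag{A.9}$$

By (A.8), $z\sim\mathrm N(0,V(t))$. Extend $\nu_n$ to a joint law $\tilde\nu$ as follows. Given the data, draw each $\mu_i$ independently from the conditional law of $\mu$ given $z=z_i$ in (A.9), at $t=t_i$. Writing $\phi$ for normal densities,

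$$\frac{d\tilde\nu}{d\tilde P}=\prod_{i=1}^p\frac{\phi(z_i;0,V_i)}{\phi(z_i;0,V(t_i))}\cdot\frac{\phi(z_i;S(t_i)\mu_i,S(t_i))}{\phi(z_i;Q_i\mu_i,Q_i)} .$$

Under $\tilde\nu$ we can write $(z_i,\mu_i)$ as a linear function of $\xi_i$, where the $\xi_i$ are independent $\mathrm N(0,I_{2k})$ and the coefficients are continuous in $(t_i,V_i)$. The logarithm of the $i$th factor is then a quadratic polynomial in $\xi_i$, with coefficients continuous in $(t_i,Q_i,V_i)$.

By (A.7), replacing $(Q_i,V_i)$ by $(Q(t_i),V(t_i))$ changes the sum of these logarithms by at most $o_p(1)\sum(1+\|\xi_i\|^2)=o_p(n)$. The resulting terms are independent with bounded variances. The same argument applies to $\sum\mu_i\mu_i'$. Thus, in $\tilde\nu$-probability,

$$\frac1n\mathbf M\mathbf M'\to\Delta,\qquad\frac1n\log\frac{d\tilde\nu}{d\tilde P}\to\int_0^c\kappa(t)\,dt,$$

where, by (A.9),

$$2\kappa=\log|Q|-\log|S|-k+\operatorname{tr}Q^{-1}V-2\operatorname{tr}S\tau+\operatorname{tr}Q\tau .$$

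*Step 3: the cost.* Both $Q$ and $S$ have derivative $-V/(1-t)$. Also $\operatorname{tr}S^{-1}V=k+\operatorname{tr}S\tau$. With (A.8), these identities give

$$2\kappa=\frac d{dt}\Big[(1-t)\big\{\log|S|-\log|Q|+\operatorname{tr}(I-K^{-1})S^{-1}\big\}\Big].$$

Therefore

$$2\int_0^c\kappa\,dt=\log|K|-(1-c)\log\Big|\frac{(K+\Delta)(I-U)}{1-c}\Big|+\operatorname{tr}(I-K^{-1})\Delta .$$

By (A.3),

$$\operatorname{tr}(K+\Delta)(I-U)=\operatorname{tr}K-ck+\operatorname{tr}(I-K^{-1})\Delta .$$

Comparison with (3.1) shows that $\int_0^c\kappa\,dt=\Phi_\Delta(K,U)=J_\Delta(U)$.

*Step 4: conclusion.* Choose $\varepsilon_n\to0$ so slowly that the event

$$\mathcal G=\Big\{\|\mathbf M\mathbf M'/n-\Delta\|\le\varepsilon_n,\ \ \log\frac{d\tilde\nu}{d\tilde P}\le n(J_\Delta(U)+\varepsilon_n)\Big\}$$

has $\tilde\nu$-probability tending to one. Then

$$\mathrm E_{\tilde P}[\psi_n1_{\mathcal G}]\ge e^{-n(J_\Delta(U)+\varepsilon_n)}\{\mathrm E_{\nu_n}\psi_n-o(1)\}.$$

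So there are nonrandom $\bar{\mathbf M}_n$ with $\bar{\mathbf M}_n\bar{\mathbf M}_n'/n\to\Delta$ and $\mathrm E_{\bar{\mathbf M}_n}\psi_n\ge e^{-nJ_\Delta(U)-o(n)}$.

Write $\bar{\mathbf M}_n=(\bar{\mathbf M}_n\bar{\mathbf M}_n')^{1/2}O_n$ with $O_nO_n'=I_k$, and put $\mathbf M_n=(n\Delta_n)^{1/2}O_n$. Then $\|\mathbf M_n-\bar{\mathbf M}_n\|^2=o(n)$. For $q>1$, Hölder's inequality applied to the normal likelihood ratio gives

$$\mathrm E_{\bar{\mathbf M}_n}\psi_n\le(\mathrm E_{\mathbf M_n}\psi_n)^{1-1/q}\exp\{(q-1)\|\mathbf M_n-\bar{\mathbf M}_n\|^2/2\}.$$

Let $n\to\infty$ and then $q\to\infty$. $\square$

## B. Proofs of Theorems

### B.1. Proof of Theorem 2.1

Change variables from $U$ to $(U_{11},A,\Xi)$ as in Lemma A.1. The Jacobian depends only on $U_{11}$. Since $B=I-A-\Xi\Xi'$, both $f_0$ and its support factor into a part in $U_{11}$ and a part in $(A,\Xi)$. By Lemma A.3 (2), throughout $M_j$ the pair $(A,\Xi)$ is independent of $\hat U_{11}$ and has a parameter-free law.

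It remains to control the last term of (A.1), with $c_n$ in place of $c$. We use the theorem of Perlman and Olkin (1980). In the normal MANOVA problem with hypothesis and error matrices $S_h$ and $S_e$, a test is unbiased if it accepts when a coordinatewise nondecreasing function of the roots of $S_h(S_h+S_e)^{-1}$ is at most a constant.

Under $M_j$, the roots of $\hat U_{11}$ are the nonzero roots of this matrix for $S_h=Y'P_jY$ and $S_e=n\hat\Sigma_j$. The function $g_-$ is nonincreasing, so $g_-(\hat U_{11})$ is stochastically largest at $\Theta=0$. By independence, the same is true of $\mathrm{DC}(j)$. Since $\mathrm{DC}(j)\le g_n(\hat U)$, the inequality follows.

For $0<\varepsilon<\gamma$, we have $g_n\to g$ uniformly on the compact set $\{g\le\gamma-\varepsilon\}$. Hence $\{g_n\ge\gamma\}\subset\{g\ge\gamma-\varepsilon\}$ for large $n$. The latter set is closed in $\bar{\mathcal U}$ when $g=\infty$ on the boundary. Apply Lemma A.3 (3) with $J_0=g$, and let $\varepsilon\to0$.

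### B.2. Proof of Theorem 3.1

(1) The $p\times p$ upper triangular matrices with unit diagonal form a nilpotent, hence amenable, group acting by $Y\mapsto YC$. We apply the Hunt–Stein theorem (Lehmann and Romano, 2005, Sections 6.5 and 8.5; Bondar and Milnes, 1981). For each $n$ it gives an invariant test $\psi_n$ such that, at every parameter,

$$\inf_C\mathrm E\varphi_n(YC)\le\mathrm E\psi_n(Y)\le\sup_C\mathrm E\varphi_n(YC).\tag{B.1}$$

The group preserves $M_j$ and $\Delta_n$. So $\psi_n$ has level exponent $\gamma$, and $\beta_n(\psi_n)\le\beta_n(\varphi_n)$. By Gram–Schmidt orthogonalization, $\psi_n$ is a function of $v_1,\dots,v_p$.

Suppose that $\nu_n$ leads to $U$, and that $J_\Lambda(U)<\gamma$ for some $\Lambda\succeq0$ with $\Pi_j\Lambda=\Lambda$. We claim that

$$\mathrm E_{\nu_n}\psi_n\to0.\tag{B.2}$$

Otherwise, apply Lemma A.5 along a subsequence to $\Pi_{j,n}\Lambda\Pi_{j,n}\to\Lambda$. It gives parameters in $M_j$ with $\mathrm E\psi_n\ge e^{-nJ_\Lambda(U)-o(n)}$, which contradicts the level exponent.

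Let $U^*$ attain (3.2). By Lemma A.2 (3), choose such a $\Lambda$ with $J_\Lambda(U^*)\le\gamma$. For $0<\varepsilon<1$ put $U=(1-\varepsilon)U^*+\varepsilon U_\Lambda$. By convexity,

$$J_\Lambda(U)\le(1-\varepsilon)\gamma,\qquad J_\Delta(U)\le(1-\varepsilon)\rho_j(\gamma,\Delta)+\varepsilon J_\Delta(U_\Lambda).$$

Take $\nu_n$ from Lemma A.4 (1). By (B.2), Lemma A.5 applies to $1-\psi_n$ and gives $\liminf n^{-1}\log\beta_n(\psi_n)\ge-J_\Delta(U)$. Since $J_\Delta(U_\Lambda)$ is finite, letting $\varepsilon\to0$ proves (1).

(2) The level exponent follows from Theorem 2.1. For any $b,\varepsilon>0$ and large $n$, uniform convergence on compact subsets of $\mathcal U$ gives

$$\{D_{j,n}\le\gamma\}\subset\{g\ge b\}\cup\{g\le b,\ D_j\le\gamma+\varepsilon\}.$$

Apply Lemma A.3 (3) to these two closed sets. The sublevel sets of $J_\Delta$ are compact in $\mathcal U$. Hence the infimum of $J_\Delta$ on the first set exceeds $\rho_j(\gamma,\Delta)$ for large $b$. For the same reason, its infimum on the second set has limit at least $\rho_j(\gamma,\Delta)$ as $\varepsilon\to0$. Thus $\limsup n^{-1}\log\beta_n\le-\rho_j(\gamma,\Delta)$, and (1) gives the reverse inequality.

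### B.3. Proof of Theorem 3.2

Let $\hat j\in\mathcal R_\gamma$. For each $j\in\mathcal F_<$, rejecting when $k_{\hat j}\ge k_0$ is a test of $M_j$ with level exponent $\gamma$. Theorem 3.1 (1) gives (1).

For $j\in\mathcal F$, the rule $\hat j_\gamma$ selects more than $k_j$ variables only if $j$ is not accepted. It selects fewer than $k_0$ only if some $j\in\mathcal F_<$ is accepted. Part (2) follows from Theorem 3.1 (2), a union bound and part (1).

### B.4. Proof of Theorem 4.1

We first show that $D_j(U_\Delta)=d_j$. Since $U_\Delta\succeq cI$, the last term of (A.1) vanishes. Moreover,

$$(I-U_\Delta)^{-1}=\frac{I+\Delta}{1-c},\qquad U_\Delta^{-1}=I+(1-c)(cI+\Delta)^{-1}.$$

Taking $(2,2)$ blocks gives

$$B^{-1}=\frac{I+\Delta_{22}}{1-c},\qquad A^{-1}=(I+\tilde\Delta_j)(cI+\tilde\Delta_j)^{-1}.$$

Substitution in (A.1) yields (4.1). Since $U_\Delta$ is the only zero of $J_\Delta$, we have $\rho_j>0$ exactly when $d_j>\gamma$.

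(1) We have $D_{j_0}(U_\Delta)=0$. By (4.2), $d_j>0$ for the other candidates of size $k_0$. So for large $n$ the rule selects $j_0$ whenever $\hat U$ lies in a fixed open neighbourhood of $U_\Delta$. Apply Lemma A.3 (3) to the complement of that neighbourhood.

(2) Let $\varphi_n$ reject when $k_{\hat j}\ge k_0$, and take $\psi_n$ as in (B.1). By Lemma A.2 (3), there is a $\Lambda$ with $\Pi_j\Lambda=\Lambda$ and $J_\Lambda(U_\Delta)=d_j<\gamma$. Apply (B.2) to the mixture in Lemma A.4 (2). It shows that the prior mean of $\mathrm E_{\mathbf M}\psi_n$ tends to zero.

We can therefore choose $\mathbf M_n$ with the same range as $\Delta_n$ such that $\mathbf M_n\mathbf M_n'/n\to\Delta$ and $\mathrm E_{\mathbf M_n}\psi_n\to0$. The range determines the zero rows of $\Theta=(X'X)^{-1/2}\mathbf M_n$, so the true model is still $j_0$. By (B.1), there are $C_n$ with $\mathrm E_{\mathbf M_n}\varphi_n(YC_n)\to0$. The parameters of $YC_n$ form the required sequence.

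### B.5. Proof of Theorem 4.2

Under $\Theta=0$, Lemma A.3 (1) and a Taylor expansion give $ng_n(\hat U)=O_p(1)$. By Theorem 2.1, $j_0$ is accepted with probability tending to one.

Let $j\ne j_0$ be a candidate with $k_j\le k_0$. Lemma A.3 (1) gives

$$\|(I-\Pi_{j,n})(\hat U-c_nI)\|\ge\frac{1-c_n}{1+\|\Delta_n\|}\|(I-\Pi_{j,n})\Delta_n\|-O_p(n^{-1/2}).$$

By (A.2), with $c_n$ and $\Pi_{j,n}$, we obtain $\mathrm{DC}(j)/\gamma_n\to\infty$ in probability. Hence every such $j$ is rejected with probability tending to one.

### B.6. Proof of Theorem 5.1

Put $\Delta_n^\circ=(I-\Pi_{j,n})\Delta_n(I-\Pi_{j,n})$. The map $\mathbf M\mapsto(I-\Pi_{j,n})\mathbf M$ sends $\{\mathbf M\mathbf M'=n\Delta_n\}$ onto $\{\mathbf M\mathbf M'=n\Delta_n^\circ\}$, because each set is one orbit under right multiplication by orthogonal matrices. For any $\Sigma$, with $\mathrm EY=H\mathbf M\Sigma^{1/2}$, this map preserves the law of $(I-P_j)Y$. Thus $\beta_n$ is the same at $\Delta_n$ and at $\Delta_n^\circ$. Theorem 3.1 (1) gives the first assertion.

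For the second, write $\rho=\rho_j(\gamma,\Delta)>0$, and let $U$ attain it. With $A,B,\Xi$ as in Lemma A.1, put $U^\circ=\operatorname{diag}(cI,I-B)\in\mathcal U$. Since $I-B=A+\Xi\Xi'$, formula (A.1) gives

$$D_j(U^\circ)\le D_j(U)\le\gamma,\tag{B.3}$$

and the first inequality is strict if $U_{12}\ne0$.

The solution of (A.3) for $(U^\circ,\Delta^\circ)$ has the form $K=\operatorname{diag}(I,K_2)$. Using this $K$ also in the supremum defining $J_\Delta(U)$, we get

$$J_\Delta(U)-J_{\Delta^\circ}(U^\circ)\ge\frac{1-c}2\left\{s\Big(\frac{(K+\Delta)(I-U)}{1-c}\Big)-s\Big(\frac{(K_2+\Delta_{22})B}{1-c}\Big)\right\}.\tag{B.4}$$

The first $s$ is twice the Kullback–Leibler divergence of $\mathrm N(0,K+\Delta)$ from $\mathrm N(0,(1-c)(I-U)^{-1})$. The second is twice the divergence between the marginal laws of the second block. By the chain rule their difference is nonnegative. It is zero only if the conditional laws of the first block given the second agree.

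If $U_{12}=0$, the blocks are independent under the second normal law. They are dependent under the first, because $\Delta_{12}\neq0$. Hence $J_{\Delta^\circ}(U^\circ)<\rho$, and (B.3) finishes this case.

If $U_{12}\ne0$, then $D_j(U^\circ)<\gamma$. For small $\varepsilon>0$ the matrix $(1-\varepsilon)U^\circ+\varepsilon U_{\Delta^\circ}$ still satisfies $D_j\le\gamma$. By (B.4) and convexity, $J_{\Delta^\circ}$ is at most $(1-\varepsilon)\rho$ there.

### B.7. Proof of Theorem 5.2

(1) Denote the criterion by IC. Write $n\hat\Sigma_{j_a}=n\hat\Sigma_{j_{a+1}}+xx'$. Put $f=x'(n\hat\Sigma_{j_{a+1}})^{-1}x$ for the four AIC-type criteria, and $f=x'(n\hat\Sigma_\omega)^{-1}x$ for the other two. By the definitions in FSY,

$$\mathrm{IC}(j_a)-\mathrm{IC}(j_{a+1})=\begin{cases}n\log(1+f)-2p&\text{for AIC},\\ n\log(1+f)-n\left\{\frac c{1-c}+\frac c{(1-c)^2}+o(1)\right\}&\text{for CAIC, MAIC, HAIC},\\ (n-k)f-2p&\text{for C}_p,\\ (n-k-p-1)f-2p&\text{for MC}_p.\end{cases}$$

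The $o(1)$ is uniform in the data. Indeed, for any model $l$ the roots of $\hat\Sigma_\omega\hat\Sigma_l^{-1}$ lie in $(0,1]$, and at most $k$ of them differ from one. Hence MAIC and HAIC differ from CAIC by uniformly bounded amounts.

In each case, then, the difference is positive for $f>f_*+o(1)$ and negative for $f<f_*-o(1)$, where $1+f_*=(1+\delta_*)/(1-c)$.

Under $M_{j_a}$, the variable $f/(1+f)$ has a beta distribution with parameters $p/2$ and $(n-p)/2+O(1)$. Put $u_*=f_*/(1+f_*)=(c+\delta_*)/(1+\delta_*)>c$. By Laplace's method, the probability of exceeding $u_*+o(1)$ is $e^{-ng(u_*)+o(n)}$, and $g(u_*)=\gamma_*$.

Under $M_{j_b}$, selecting more than $b$ variables requires $\mathrm{IC}(j_{a+1})\le\mathrm{IC}(j_a)$ for some $a\ge b$. This proves $\alpha_n(\hat j_*)\le e^{-n\gamma_*+o(n)}$.

For the reverse inequality, fix $n$, take a parameter in $M_{j_{k-1}}$, and let row $k-1$ of $\Theta$ tend to infinity. Then $\mathrm{IC}(j_a)-\mathrm{IC}(\omega)\to\infty$ for $a<k-1$, while the comparison of $j_{k-1}$ with $\omega$ is unchanged. The probability of selecting $\omega$ therefore tends to $P\{\mathrm{IC}(\omega)<\mathrm{IC}(j_{k-1})\}$ or more, and this probability is $e^{-n\gamma_*+o(n)}$.

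(2) The function $g_+$ is nonnegative and nondecreasing. By interlacing, $D_{j_a}$ is therefore nonincreasing in $a$. So $d_j>\gamma_*$ implies the hypothesis of Theorem 4.1 (1). It also follows that $\rho(\gamma_*,\Delta)=\rho_j(\gamma_*,\Delta)$.

The matrix $\Delta_j^*$ has rank at most one, and for this $j$ the condition of FSY reads $\operatorname{tr}\Delta_j^*>\delta_*$. By (4.2) it implies $d_j>\gamma_*$.

(3) The weak inequality follows from (1) and Theorem 3.2.

For strictness, consider the test that accepts $M_j$ when $\mathrm{IC}(j)<\mathrm{IC}(j_a)$ for all $a\ge k_0$. It depends only on $(I-P_j)Y$, and it has level exponent $\gamma_*$ by the argument in (1). Whenever it accepts, $\hat j_*$ has fewer than $k_0$ variables. By Theorems 5.1 and 3.2,

$$\liminf\frac1n\log\beta_n(\hat j_*)\ge-\rho_j(\gamma_*,\Delta^\circ)>-\rho_j(\gamma_*,\Delta)=\lim\frac1n\log\beta_n(\hat j_{\gamma_*}).$$
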